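\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newcommand{\lp}{\lambda^+}
\newcommand{\defi}{\triangleq}

\begin{document}
\title{A Short Proof of the Deterministic Loss Bound for an Adaptive Convex Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the deterministic loss bound of Donmez, Tunc and Kozat for the adaptive convex mixture of two filters. This bound compares the accumulated squared error of the mixture, on every bounded signal, with that of the best fixed convex combination. Its existing proof passes to a multiplicative update, applies two exponential inequalities and then solves for its constants through the roots of a quadratic. We instead expand one square and recognize the resulting cross terms as a Riemann sum of the sigmoid. The proof is a four-line chain followed by a summation. It invokes no outside result and gives the same constants over the whole range of the parameters. We also show that, at a particular learning rate, the multiplicative factor in the bound cannot be reduced.
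\end{abstract}

\section{Introduction}
\label{sec:introduction}
When little is known about a signal, it is hard to decide in advance which adaptive filter will estimate it well. Mixture methods avoid this decision by running several filters and learning how to weight them \cite{sinfed,convex}. A widely used method of this kind \cite{convex} combines two filters with a weight that is the sigmoid of an auxiliary variable, and trains this variable by gradient descent. Its performance was first studied under statistical signal models \cite{convex,kozat}. Donmez, Tunc and Kozat \cite{source} then proved a guarantee that needs no such model: the accumulated squared error is at most a constant factor times that of the best convex combination in hindsight, plus a term that does not grow with time.

The only proof of this guarantee that we know is the one in \cite{source}, which reappears in its extended version \cite{extended}. Following the analysis of the exponentiated gradient algorithm \cite{KiWa97}, it rewrites the recursion as a multiplicative update and bounds the change in a Kullback--Leibler (KL) divergence by a convexity inequality and Hoeffding's inequality for a logarithmic moment generating function. It then maximizes a function of four variables over the competitor's output. Finally, it chooses three undetermined constants so that the roots of a quadratic enclose a given interval. In this letter, we work with the additive recursion as it is given. The only analytic estimate needed is that the slope of the sigmoid is at most $1/4$. Moreover, once the effective learning rate is divided by the midpoint of its range, the constants come directly from expanding a square, and nothing has to be solved for.

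Our tools are classical. Summing a per-step comparison of two squared errors is the method of \cite{CeLoWa,KiWa97}, also used in \cite{source}. The area under a transfer function is the matching loss of \cite{HeKiWa}. It serves as a measure of progress for additive updates in \cite{KiWa01}, and a recent general treatment of such telescoping arguments is \cite{exact}. Our contribution is the short route from these ideas to the theorem of \cite{source}, together with an example of tightness.

Section~\ref{sec:problem} recalls the algorithm. Section~\ref{sec:analysis} proves the bound as a theorem and gives the example as a lemma. Section~\ref{sec:conclusion} closes the letter.

\section{Problem Description}
\label{sec:problem}
A desired signal $y(t)$, $t\geq1$, is estimated by two constituent filters with outputs $\hat{y}_1(t)$ and $\hat{y}_2(t)$. These three sequences take values in $[-Y,Y]$ for a known $Y>0$ and are otherwise arbitrary. The mixture and its error are
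\begin{align*}
\hat{y}(t)&=\lambda(t)\hat{y}_1(t)+(1-\lambda(t))\hat{y}_2(t),\\
e(t)&=y(t)-\hat{y}(t).
\end{align*}
The weight is $\lambda(t)=\sigma(\rho(t))$, where the sigmoid $\sigma(r)\defi 1/(1+\exp(-r))$ satisfies
\begin{equation}
0<\sigma'=\sigma(1-\sigma)\leq 1/4. \label{eq:slope}
\end{equation}
With a learning rate $\mu>0$, the auxiliary variable follows
\begin{equation}
\rho(t+1)=\rho(t)+\mu e(t)\lambda(t)(1-\lambda(t))[\hat{y}_1(t)-\hat{y}_2(t)]. \label{eq:update}
\end{equation}
As in \cite{source}, we consider runs on which $\lambda(t)$ stays in $[\lp,1-\lp]$ for a fixed $0<\lp<1/2$, and we set
\[
z\defi\frac{1-4\lp(1-\lp)}{1+4\lp(1-\lp)}\in(0,1).
\]
Since $4\lp(1-\lp)=(1-z)/(1+z)$, the condition on $\lambda(t)$ can be written as
\begin{equation}
\frac{1-z}{1+z}\leq 4\lambda(t)(1-\lambda(t))\leq 1. \label{eq:range}
\end{equation}

The competitors are the fixed combinations $\hat{y}_\beta(t)\defi\beta\hat{y}_1(t)+(1-\beta)\hat{y}_2(t)$, $\beta\in[0,1]$, with errors $e_\beta(t)\defi y(t)-\hat{y}_\beta(t)$. We compare the accumulated losses
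\[
L_n(\hat{y},y)\defi\sum_{t=1}^n e^2(t),\qquad
L_n(\hat{y}_\beta,y)\defi\sum_{t=1}^n e_\beta^2(t).
\]

\section{A Short Deterministic Analysis}
\label{sec:analysis}
We first state and prove the theorem of \cite{source}, with its order term made explicit. We then show in a lemma, which the proof of the theorem does not use, that its factor can be tight.\\

\noindent
{\bf Theorem:} Let $n\geq1$, $\epsilon>0$ and $\mu=\frac{4\epsilon}{2\epsilon+1}\frac{2+2z}{Y^2}$. If the weights produced by \eqref{eq:update} satisfy $\lambda(t)\in[\lp,1-\lp]$ for $1\leq t\leq n$, then
\begin{multline}
\frac{L_n(\hat{y},y)}{n}-\frac{2\epsilon+1}{1-z^2}\min_{\beta\in[0,1]}\frac{L_n(\hat{y}_\beta,y)}{n}\\
\leq\frac{2\epsilon+1}{1-z^2}\cdot\frac{CY^2}{n\epsilon}, \label{eq:theorem}
\end{multline}
where $C\defi-\ln\min\{\lambda(1),1-\lambda(1)\}\leq\ln(1/\lp)$.\\

The right side of \eqref{eq:theorem} is the term written as $O(1/(n\epsilon))$ in \cite{source}, and $C=\ln2$ for the usual start $\lambda(1)=1/2$. The last step of the proof in \cite{source} absorbs the same factor $2\epsilon+1$ into the order notation. A factor of this order is unavoidable as $\epsilon\to\infty$: for $n=1$ and $y(1)=\hat{y}_1(1)\neq\hat{y}_2(1)$, the left side of \eqref{eq:theorem} is positive and independent of $\epsilon$.\\

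\noindent
{\bf Proof:} Put $K\defi2\epsilon+1$ and $c\defi2\epsilon/(KY^2)$, so that $1/K=1-cY^2$ and $\mu=4(1+z)c$. Fix $\beta\in[0,1]$ and $t\leq n$, and drop the time index. With $d\defi\hat{y}_1-\hat{y}_2$, the step in \eqref{eq:update} is
\[
\delta\defi\rho(t+1)-\rho(t)=c\,\theta e d,\qquad \theta\defi4(1+z)\lambda(1-\lambda),
\]
and \eqref{eq:range} says that $|\theta-1|\leq z$. Then
\begin{align}
Ke_\beta^2
&\geq 2\theta e\,e_\beta-(1-cY^2)\theta^2e^2 \label{eq:a}\\
&=[1-(\theta-1)^2]e^2+2(\lambda-\beta)\theta ed+cY^2\theta^2e^2 \label{eq:b}\\
&\geq(1-z^2)e^2+\frac{2}{c}\Big[(\lambda-\beta)\delta+\frac{\delta^2}{8}\Big] \label{eq:c}\\
&\geq(1-z^2)e^2+\frac{2}{c}\int_{\rho(t)}^{\rho(t+1)}(\sigma(r)-\beta)\,\mathrm{d}r. \label{eq:d}
\end{align}
Here \eqref{eq:a} is $(Ke_\beta-\theta e)^2/K\geq0$, \eqref{eq:b} substitutes $e_\beta=e+(\lambda-\beta)d$, and \eqref{eq:c} uses $|\theta-1|\leq z$ and $|d|\leq2Y$. For \eqref{eq:d}, we have $|\sigma(r)-\lambda|\leq|r-\rho(t)|/4$ by \eqref{eq:slope}, so the integral is within $\delta^2/8$ of $(\lambda-\beta)\delta$ for either sign of $\delta$.

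Summing over $t=1,\ldots,n$ joins the integrals:
\begin{multline}
(1-z^2)L_n(\hat{y},y)-KL_n(\hat{y}_\beta,y)\\
\leq\frac{KY^2}{\epsilon}\int_{\rho(1)}^{\rho(n+1)}(\beta-\sigma(r))\,\mathrm{d}r. \label{eq:sum}
\end{multline}
The last integral is at most $C$, because the antiderivative $\beta\ln\sigma+(1-\beta)\ln(1-\sigma)$ is negative everywhere and is at least $-C$ at $\rho(1)$. Dividing by $n(1-z^2)$ and taking the best $\beta$ gives \eqref{eq:theorem}. $\Box$\\

The integral in \eqref{eq:sum} equals the total decrease of the KL divergence tracked in \cite{source}. Hence the shorter derivation loses nothing, even in the constant hidden by the order notation.

A lemma in \cite{source} limits the constants that its proof technique can deliver. The next lemma concerns the algorithm itself. For every $\lp$, it gives a value of $\epsilon$ at which no argument can lower the factor in \eqref{eq:theorem}.\\

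\noindent
{\bf Lemma:} Let $\epsilon=z/(1-z)$ and $\lambda(1)=1/2$, and take $\mu$ as in the theorem. For every $0\leq\gamma<(2\epsilon+1)/(1-z^2)$, there are signals that meet the hypotheses of the theorem for all $n$ and satisfy
\[
\liminf_{n\to\infty}\frac1n\Big[L_n(\hat{y},y)-\gamma\min_{\beta\in[0,1]}L_n(\hat{y}_\beta,y)\Big]>0.
\]

\noindent
{\bf Proof:} For this $\epsilon$, we have $\mu=8z/Y^2$ and $(2\epsilon+1)/(1-z^2)=(1-z)^{-2}$. Take $\hat{y}_1(t)=Y$ and $\hat{y}_2(t)=-Y$, so that $\hat{y}(t)=Y\tanh(\rho(t)/2)$ and $\hat{y}_{1/2}(t)=0$. For $r>0$, define
\[
E\defi\frac{r}{\mu Y\sigma'(r)},\qquad A\defi E-Y\tanh(r/2),
\]
and let $y(1)=2r/(\mu Y)$ and $y(t)=(-1)^{t+1}A$ for $t\geq2$.

The first step of \eqref{eq:update} gives $\rho(2)=r$. If $t\geq2$ and $\rho(t)=(-1)^tr$, then $e(t)=(-1)^{t+1}E$ and, since $\sigma'$ is even, the step is $(-1)^{t+1}2r$. By induction, $\rho(t)=(-1)^tr$ for all $t\geq2$. Thus, for small $r$, we have $|y(t)|\leq Y$ and $\lambda(t)\in[\lp,1-\lp]$ at all times.

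From $t=2$ on, the mixture loses $E^2$ per step and $\hat{y}_{1/2}$ loses $A^2$. The limit inferior is therefore at least $E^2-\gamma A^2$. This is positive for small $r$, since $\gamma(1-z)^2<1$ and, as $r\to0$,
\[
\frac{A}{E}=1-\mu Y^2\sigma'(r)\frac{\tanh(r/2)}{r}\to1-\frac{\mu Y^2}{8}=1-z.\quad\Box
\]

\section{Conclusion}
\label{sec:conclusion}
We have proved the deterministic bound of \cite{source} for the mixture of \cite{convex}, with the same learning rate, the same competitors and the same constants, from one square and the slope of the sigmoid. The proof also shows where the factor comes from: $2\epsilon+1$ pays for the error of a Riemann sum, and $1/(1-z^2)$ pays for the variation of the effective learning rate about the midpoint of its range. A signal that is periodic after its first sample shows that their product is exact at $\epsilon=z/(1-z)$. We do not claim tightness at other values of $\epsilon$.

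\end{document}
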